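# Ridge Regression on Factorized Big-Data Systems: Paired Gauss–Seidel Algorithms for Two Factors and a Complexity Barrier for Three or More

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear system whose matrix is stored as a product can be solved one factor at a time. A ridge penalty λ destroys this structure, and we ask whether the saving can be recovered. For a factor of full column rank times a factor of full row rank, it can: we give a parameter-free paired Gauss–Seidel algorithm and an accelerated parallel variant whose proven rates do not depend on λ. For any fixed number of square factors with prescribed singular-value bounds, we determine the worst-case number of matrix–vector products for every λ ∈ [0,1], up to logarithmic factors. The lower bound covers all randomized algorithms in unrestricted dimension. With L factors of condition number at most χ, the cost has order χ at λ = 0 but reaches order χ^⌈L/2⌉ at an intermediate λ. From three factors on, regularization can therefore make the problem polynomially harder, and at the worst λ a single cut of the product into two parts is optimal up to logarithmic factors.

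**Keywords:** Gauss–Seidel algorithm; matrix factorization; ridge regression; matrix–vector complexity; big data

## 1. Introduction

Large data matrices are often kept as products $V=WH$, because the factors take less memory. The factors can also be much better conditioned than their product. The divide-and-iterate approach of Chang, Wu and Wang [1] exploits both facts. It replaces $Vy=c$ by $Wx=c$ and $Hy=x$ and interlaces Gauss–Seidel steps on the two subsystems. Its convergence is governed by $\varrho_{\max}=\max(\varrho_W,\varrho_H)$, where $\varrho_A=1-\sigma_{\min}^2(A)/\|A\|_F^2$. Interlacing for factorized systems goes back to Ma, Needell and Ramdas [2], and a Gauss–Seidel–Kaczmarz version appears in [3].

Regression on noisy data is usually regularized:

$$\min_y\ \|Vy-c\|^2+\lambda\|y\|^2. \tag{1}$$

The matrix $V^TV+\lambda I$ does not inherit the factorization, so the subsystems can no longer be solved in turn. This raises the question studied here. *Can (1) still be solved for the sum of the costs of the factors?*

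To our knowledge, the question has not been addressed. The regularized methods of Du [4] choose among exact least-squares solutions, which preserves the splitting. The ridge methods of [5] need rows or columns of $V$ itself. The standard bound for conjugate gradients on (1) can be as large as the product of the condition numbers of the factors.

For two full-rank factors, the answer is yes (Theorems 1 and 2). For a product $A_1\cdots A_L$ of square matrices with singular values in $[1/\kappa_l,1]$, where $L$ is fixed, $\kappa_l\ge2$ and $0\le\lambda\le1$, Theorems 3 and 4 show that the matrix–vector complexity is

$$T(\lambda)=\max_{1\le l\le L}\ \min\Big\{\lambda^{-1/2},\ \ \kappa_1\cdots\kappa_l,\ \ \kappa_l\cdots\kappa_L,\ \ \kappa_l\big(1+\sqrt\lambda\,\kappa_1\cdots\kappa_L\big)\Big\} \tag{2}$$

up to logarithmic factors. For $L\ge3$, the answer is therefore no in general.

The closest lower bounds are those of Dereziński, Epperly and Meyer [6] and Shamir [7], which treat $L=1$ and $\lambda=0$. Products of condition numbers appear in lower bounds for span-based methods in distributed and saddle-point optimization [8,9]. Our algorithms rest on a saddle-point reformulation, to which the full-gradient methods of [9] could also be applied. The potential in Theorem 1 adapts those of [10,11]. The momentum scheme and sampling rule in Algorithm 2 come from [12,13], and the Gaussian conditioning argument in Lemma 4 comes from [14]. What is new is the pairing of the two factors, the rates uniform in λ, and the law (2).

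Section 2 reformulates (1), and Section 3 gives the algorithms. Section 4 proves convergence, and Section 5 establishes (2). Section 6 works out an example, and Section 7 concludes.

## 2. Ridge Regression Using Factorized Matrices

All matrices are real, arithmetic is exact, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $y_{\rm opt}$ for the solution of (1), taken to have minimum norm when $\lambda=0$.

### 2.1. A Coupled Pair of Subsystems

Let $W\in\mathbb R^{m\times k}$ and $H\in\mathbb R^{k\times n}$ have rank $k$. Let $w_i$ be the $i$-th column of $W$ and $h_i^T$ the $i$-th row of $H$. Put

$$M=W^TW,\qquad G=HH^T,\qquad a_i=\|w_i\|^2,\qquad b_i=\|h_i\|^2 .$$

**Lemma 1.** *For every $\lambda\ge0$, the system*

$$Mx+\lambda z=W^Tc,\qquad Gz-x=0 \tag{3}$$

*has a unique solution, and it satisfies $y_{\rm opt}=H^Tz_{\rm opt}$ and $x_{\rm opt}=Hy_{\rm opt}$.*

*Proof.* The eigenvalues of $MG$ are positive, so $(MG+\lambda I)z=W^Tc$ is uniquely solvable. For $y=H^Tz$ we have $Hy=x$ and

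$$V^T(Vy-c)+\lambda y=H^T(Mx+\lambda z-W^Tc)=0.$$

Finally, $y\in\operatorname{range}(H^T)=\operatorname{range}(V^T)$, which gives minimum norm when $\lambda=0$. □

### 2.2. Gauss–Seidel Steps on Pairs

A randomized Gauss–Seidel step satisfies one randomly chosen equation by changing one unknown [15]. In (3), the coupling joins $x_i$ only to $z_i$. We therefore satisfy the $i$-th equations of both subsystems together. This requires one column of $W$, one row of $H$ and a $2\times2$ solve.

## 3. Paired Random Iterative Algorithms

### 3.1. The Parameter-Free Algorithm

**Algorithm 1 (Paired Gauss–Seidel).** Start from $x=z=0$, $y=0$, $r=c$, and repeat:

1. Pick $i\in\{1,\dots,k\}$ uniformly.
2. Solve
$$\begin{pmatrix}a_i&\lambda\\-1&b_i\end{pmatrix}\begin{pmatrix}\alpha\\ \beta\end{pmatrix}=\begin{pmatrix}w_i^Tr-\lambda z_i\\ x_i-h_i^Ty\end{pmatrix}.$$
3. Update $x_i\leftarrow x_i+\alpha$, $z_i\leftarrow z_i+\beta$, $r\leftarrow r-\alpha w_i$ and $y\leftarrow y+\beta h_i$.

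The relations $r=c-Wx$ and $y=H^Tz$ are preserved. At $\lambda=0$, this is the method of [3] with one uniform index shared by the two factors.

### 3.2. The Accelerated Parallel Algorithm

Choose $0<\mu\le\sigma_{\min}^2(W)$ and $0<\nu\le\sigma_{\min}^2(H)$. Partition $\{1,\dots,k\}$ into blocks $B$, and let $W_B$ and $H_B$ be the corresponding columns and rows. Choose

$$s_B\ge\max\{\|W_B\|/\sqrt\mu,\ \|H_B\|/\sqrt\nu\},\qquad \Lambda=\sum_Bs_B,\qquad \theta=\frac1{2\Lambda}.$$

Note that $s_B\ge1$.

**Algorithm 2 (Accelerated paired Gauss–Seidel).** Start from $u=(x,z)=0$ and $v=(\hat x,\hat z)=0$, and repeat:

1. Set $\bar u=(\bar x,\bar z)=(1-\theta)u+\theta v$.
2. Pick $B$ with probability $s_B/\Lambda$, and put $s=s_B$.
3. Keep $v^+=v$ outside $B$. For all $i\in B$ in parallel, solve
$$\begin{aligned}\mu(1+\tfrac s2)\hat x_i^++\lambda\hat z_i^+&=\mu(\tfrac s2\hat x_i+\bar x_i)+w_i^T(c-W\bar x),\\ -\hat x_i^++\nu(1+\tfrac s2)\hat z_i^+&=\nu(\tfrac s2\hat z_i+\bar z_i)-h_i^TH^T\bar z.\end{aligned}$$
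4. Set $u\leftarrow\bar u+(v^+-v)/(2s)$ and $v\leftarrow v^+$.

The output is $y=H^T\hat z$. Both algorithms apply to consistent and inconsistent systems alike.

## 4. Convergence Studies

### 4.1. Auxiliary Lemma

**Lemma 2.** *Let $M$ be symmetric with diagonal part $D_M$. If $e^+$ differs from $e$ only in coordinate $i$, then*

$$(e^+)^T(M+D_M)e^+-e^T(M+D_M)e=2e_i^+(Me^+)_i-2e_i(Me)_i.$$

*Proof.* With $\alpha=e_i^+-e_i$, both sides equal $2\alpha(Me)_i+2\alpha M_{ii}e_i+2\alpha^2M_{ii}$. □

### 4.2. Convergence Analysis

Let $\omega\in(0,1]$ be the largest number such that $M\succeq\omega D_M$ and $G\succeq\omega D_G$.

**Theorem 1.** *Let $W$ and $H$ have rank $k$, let $\lambda\ge0$, and put $\gamma=\lambda+\omega^2\min_ia_ib_i$. After $t$ steps of Algorithm 1,*

$$\mathbb E\|y_t-y_{\rm opt}\|^2\le\frac1\omega\Big(1+\frac{\|V\|^2}\gamma\Big)\Big(1-\frac\omega k\Big)^t\|y_{\rm opt}\|^2.$$

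*If the columns of $W$ have equal norms and the rows of $H$ have equal norms, then $1-\omega/k=\varrho_{\max}$.*

*Proof.* Put $e=x-x_{\rm opt}$ and $f=z-z_{\rm opt}$, and define

$$S_i=e_i(Me)_i+\gamma f_i(Gf)_i,\qquad D_i=a_ie_i^2+\gamma b_if_i^2.$$

Let $S=\sum_iS_i$ and $D=\sum_iD_i$, so that $S\ge\omega D$. Write $\Delta$ for the change in one step.

After a step at $i$, we have $(Me^+)_i=-\lambda f_i^+$ and $(Gf^+)_i=e_i^+$. Lemma 2 gives

$$\Delta(S+D)=2(\gamma-\lambda)e_i^+f_i^+-2S_i.$$

Since $(\gamma-\lambda)^2\le\gamma\,\omega^2a_ib_i$, the first term on the right is at most $\omega D_i^+=\omega(D_i+\Delta D)$. Hence $\Psi=S+(1-\omega)D$ satisfies $\Delta\Psi\le\omega D_i-2S_i$. Averaging over $i$,

$$\mathbb E\,\Delta\Psi\le\frac{\omega D-2S}k\le-\frac\omega k\Psi,$$

where the last inequality is equivalent to $S\ge\omega D$.

By Lemma 1, $\Psi_t\ge\gamma\|y_t-y_{\rm opt}\|^2$ and

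$$\Psi_0\le S|_{t=0}/\omega=(\|Vy_{\rm opt}\|^2+\gamma\|y_{\rm opt}\|^2)/\omega.$$

This proves the bound. With equal norms, $D_M=\|W\|_F^2I/k$ and $D_G=\|H\|_F^2I/k$, which gives the last statement. □

The bounds in [1,2] acquire a polynomial factor in $t$ when the rates of the two subsystems coincide. No such factor occurs here.

**Theorem 2.** *Let $W$ and $H$ have rank $k$, let $\lambda\ge0$, and put $\gamma=\lambda+\mu\nu$. After $t$ steps of Algorithm 2,*

$$\mathbb E\|y_t-y_{\rm opt}\|^2\le\frac{4\|H\|^2}\nu\Big(1+\frac{\|V\|^2}\gamma\Big)\Big(1-\frac1{2\Lambda}\Big)^t\|y_{\rm opt}\|^2.$$

*Proof.* Give pairs the inner product whose norm is $|(x,z)|^2=\mu\|x\|^2+\gamma\nu\|z\|^2$. Define

$$\mathcal A(x,z)=(Mx/\mu-x,\ Gz/\nu-z),\qquad \mathcal N(x,z)=(x+\lambda z/\mu,\ z-x/\nu).$$

The operator $\mathcal A$ is self-adjoint and positive semidefinite. Since $\mu\nu\le\gamma$, every $u=(x,z)$ satisfies

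$$\langle\mathcal Nu,u\rangle=|u|^2-\mu\nu\,x^Tz\ge\tfrac12|u|^2. \tag{4}$$

System (3) reads $(\mathcal A+\mathcal N)u_{\rm opt}=(W^Tc/\mu,0)$. Subtract $u_{\rm opt}$ from all iterates, and put $g=\mathcal A\bar u$ and $\delta=v^+-v$. Step 3 becomes

$$\tfrac s2\delta+g_B+\mathcal Nv_B^+=0.$$

Taking the inner product with $v_B^+$ and using (4),

$$\langle g,v_B^+\rangle\le-\tfrac s4\big(|v_B^+|^2-|v_B|^2+|\delta|^2\big)-\tfrac12|v_B^+|^2. \tag{5}$$

Let $\mathcal F(u)=\frac12\langle\mathcal Au,u\rangle$. Since $\langle\mathcal A\delta,\delta\rangle\le s^2|\delta|^2$,

$$\mathcal F(u^+)\le\mathcal F(\bar u)+\tfrac1{2s}\langle g,\delta\rangle+\tfrac18|\delta|^2. \tag{6}$$

Define $\mathcal Q(v)=\sum_B\big(\frac18+\frac1{4s_B}\big)|v_B|^2$, which lies between $\frac18|v|^2$ and $\frac12|v|^2$. Combining (5) and (6) gives

$$\mathcal F(u^+)+\mathcal Q(v^+)\le\mathcal F(\bar u)+\mathcal Q(v)-\tfrac1{2s}\big(\langle g,v_B\rangle+\tfrac12|v_B|^2\big).$$

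The expectation of the right side over $B$ is

$$\mathcal F(\bar u)-\theta\langle g,v\rangle+\mathcal Q(v)-\tfrac\theta2|v|^2.$$

The last two terms sum to at most $(1-\theta)\mathcal Q(v)$. Since $\theta v=\bar u-(1-\theta)u$, the first two sum to

$$-\mathcal F(\bar u)+(1-\theta)\langle\mathcal A\bar u,u\rangle\le(1-\theta)\mathcal F(u).$$

Thus $\mathcal F(u)+\mathcal Q(v)$ contracts by $1-\theta$ in expectation. Its initial value is at most $\frac12(\|Vy_{\rm opt}\|^2+\gamma\|y_{\rm opt}\|^2)$. Finally, $\|y-y_{\rm opt}\|^2\le8\|H\|^2\mathcal Q(v)/(\gamma\nu)$. □

## 5. Complexity Analysis

### 5.1. Time and Memory for Two Factors

Both algorithms need $O(m+n)$ memory in addition to the factors. A step of Algorithm 1 takes $O(m+n)$ operations. A step of Algorithm 2 takes $O(|B|(m+n))$ operations if $Wx$, $W\hat x$, $H^Tz$ and $H^T\hat z$ are maintained.

Take singleton blocks, the exact values of $\mu$ and $\nu$, and the smallest allowed $s_B$. The Cauchy–Schwarz inequality gives

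$$\Lambda\le2\sqrt{k/(1-\varrho_{\max})}.$$

The interlaced bounds for $\lambda=0$ require order $1/(1-\varrho_{\max})\ge k$ steps per digit. Algorithm 2 is thus at least as fast, up to a constant, and covers every $\lambda$.

### 5.2. Auxiliary Lemmas for Longer Products

From now on, $V=A_1\cdots A_L$. Each $A_l$ is square with singular values in $[1/\kappa_l,1]$, where $\kappa_l\ge2$. An algorithm knows $c$, the $\kappa_l$, $\lambda\in[0,1]$ and $\varepsilon\in(0,\frac12]$. It may adaptively multiply vectors by any $A_l$ or $A_l^T$. It *succeeds* if its output satisfies $\|\hat y-y_{\rm opt}\|\le\varepsilon\|y_{\rm opt}\|$.

Write $\kappa=\prod_l\kappa_l$, and write $\kappa_{\le l}$, $\kappa_{<l}$, $\kappa_{\ge l}$, $\kappa_{>l}$ for the partial products, an empty product being 1. Put

$$\tau=\sqrt\lambda,\qquad R=1+\tau\kappa,\qquad T_l=\min\{1/\tau,\ \kappa_{\le l},\ \kappa_{\ge l},\ \kappa_lR\}.$$

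Then $T=\max_lT_l$ is the quantity in (2). The first lemma is classical.

**Lemma 3.** *Let $\xi>1$ and $0<\eta\le\frac12$.*

*(a) Some polynomial $q$ of degree $O(\sqrt\xi\log(1/\eta))$ satisfies $|1-xq(x)|\le\eta$ on $[1,\xi]$.*

*(b) Some polynomial $p$ of degree $O(\sqrt\xi\log(2\xi))$ satisfies $\frac12\le\sqrt x\,p(x)\le\frac32$ on $[1,\xi]$.*

*Proof.* For (a), take $1-xq(x)$ to be a shifted Chebyshev polynomial normalized at 0.

For (b), consider the Bernstein ellipse of $[1,\xi]$ through the point $\frac12$. Its parameter is at least $1+\xi^{-1/2}$, and $x^{-1/2}$ is analytic and bounded by $\sqrt2$ inside it. By Bernstein's theorem [16, Theorem 8.2], the Chebyshev truncation of degree $j$ has error at most $2\sqrt{2\xi}\,(1+\xi^{-1/2})^{-j}$. Choose $j$ to make this at most $\frac12\xi^{-1/2}$. □

Define $U_{-1}=0$, $U_0=1$ and $U_{j+1}(\xi)=\xi U_j(\xi)-U_{j-1}(\xi)$. The $U_j$ are orthonormal for the semicircle law $\mu_{\rm sc}$ on $[-2,2]$. We write $\hat\varphi_j=\int\varphi U_j\,d\mu_{\rm sc}$.

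Let $Y=(\Gamma+\Gamma^T)/\sqrt{2d}$, where $\Gamma$ is a $d\times d$ matrix of independent standard Gaussians. Below, $o(1)$ tends to zero in probability as $d\to\infty$. The semicircle law, the limit $\|Y\|\to2$ [17] and orthogonal invariance imply

$$a^T\varphi(Y)a'=(a^Ta')\int\varphi\,d\mu_{\rm sc}+o(1) \tag{7}$$

for continuous $\varphi$ and vectors $a,a'$ that are independent of $Y$ and bounded in probability.

**Lemma 4.** *Fix an integer $p\ge0$ and a continuous $\varphi$. If a randomized algorithm makes at most $p$ adaptive products with $Y$ and outputs $\hat y$, then*

$$\|\hat y-\varphi(Y)e_1\|^2\ge\sum_{j\ge p+2}\hat\varphi_j^2-o(1).$$

*Proof.* Condition on the internal randomness, and put $t=p+2$. Add $e_1$ as a first query and $\hat y$ as a last query, and orthonormalize, padding if necessary. This gives orthonormal vectors $v_1=e_1,v_2,\dots,v_t$, each determined by the earlier answers, whose span contains $\hat y$.

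Let $P_s$ project onto the orthogonal complement of $v_1,\dots,v_s$. Given the first $s$ answers, the compression $P_sYP_s$ is a Gaussian orthogonal ensemble on that complement, with the original entry variances [14]. This follows by induction from orthogonal invariance and independence of the entries.

Hence $g_s=P_{s-1}Yv_s$ is conditionally a centered Gaussian with covariance $(P_{s-1}+v_sv_s^T)/d$. The $g_s$ are therefore orthonormal up to $o(1)$, and $v_s^Tg_s=o(1)$.

Complete $v_1,\dots,v_t$ to an orthonormal basis using only the answers, and write

$$Y=\begin{pmatrix}E&F^T\\F&Y'\end{pmatrix}.$$

Let $J$ be the strictly lower triangular $t\times t$ matrix with $J_{rs}=v_r^Tg_s$ for $r>s$. The columns of $F$ represent $P_tg_s$. Thus

$$E=J+J^T+o(1),\qquad J^TJ+F^TF=I+o(1),\qquad J^Te_1=0,\qquad J^t=0.$$

Applying (7) conditionally to $Y'$ also gives $F^TU_i(Y')F=o(1)$ for $i\ge1$. We claim that, for every fixed $j$,

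$$U_j(Y)e_1=\Big(J^je_1,\ \ \sum_{i<j}U_i(Y')FJ^{j-1-i}e_1\Big)+o(1). \tag{8}$$

The cases $j=0,1$ are immediate. In the recurrence for $U_{j+1}$, the first component becomes

$$J^{j+1}e_1+(J^TJ+F^TF-I)J^{j-1}e_1+o(1)=J^{j+1}e_1+o(1).$$

The second component takes the required form after substituting $Y'U_i(Y')=U_{i+1}(Y')+U_{i-1}(Y')$. This proves (8).

Since $J^t=0$, we have $(I-P_t)U_j(Y)e_1=o(1)$ for $j\ge t$. Put $\psi=\sum_{j=t}^N\hat\varphi_jU_j$. By (7), both $\|\psi(Y)e_1\|^2$ and $\langle\psi(Y)e_1,P_t\varphi(Y)e_1\rangle$ tend to $\sum_{j=t}^N\hat\varphi_j^2$. The Cauchy–Schwarz inequality gives

$$\|\hat y-\varphi(Y)e_1\|^2\ge\|P_t\varphi(Y)e_1\|^2\ge\sum_{j=t}^N\hat\varphi_j^2-o(1).$$

As $N$ is arbitrary, the lemma follows. □

**Lemma 5.** *Let $t>0$, $0<\delta\le1$ and $\tau_0\ge0$. Let $\zeta$ be the positive root of*

$$(\zeta-\tau_0)(\delta\zeta+\tau_0)=t^2. \tag{9}$$

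*With $x=\xi/4$, define*

$$V_0=\begin{pmatrix}x&t\\t&-\delta x\end{pmatrix},\qquad \varphi(\xi)=(V_0^2+\tau_0^2I)^{-1}V_0\binom10 .$$

*Then, for every even $N\ge0$,*

$$\sum_{j\ge N}\|\hat\varphi_j\|^2\ge\tfrac14e^{-4\zeta N}\sum_{j\ge0}\|\hat\varphi_j\|^2.$$

*Proof.* The other root of (9) is $-\zeta'$, where $\zeta'=\zeta+\tau_0/\delta-\tau_0\ge\zeta>\tau_0$. Therefore $\det(V_0-\mathrm i\tau_0I)=-\delta(x-\mathrm i\zeta)(x+\mathrm i\zeta')$, and

$$\varphi=\operatorname{Re}\,(V_0-\mathrm i\tau_0I)^{-1}\binom10=\operatorname{Re}\frac{(x+\mathrm i\tau_0/\delta,\ t/\delta)^T}{(x-\mathrm i\zeta)(x+\mathrm i\zeta')}.$$

Partial fractions give

$$\varphi_1=\frac{C_1x}{x^2+\zeta^2}+\frac{C_2x}{x^2+\zeta'^2},\qquad \varphi_2=C_3\Big(\frac\zeta{x^2+\zeta^2}+\frac{\zeta'}{x^2+\zeta'^2}\Big),$$

where

$$(C_1,C_2,C_3)=\frac{(\zeta+\tau_0/\delta,\ \ \zeta-\tau_0,\ \ t/\delta)}{\zeta+\zeta'}.$$

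In particular, $0<C_2\le C_1$.

Let $\beta=e^{-\operatorname{arsinh}2\zeta}\ge e^{-2\zeta}$, so that $1/\beta-\beta=4\zeta$. Substituting $w=-\mathrm i\beta$ into $\sum_jw^jU_j(\xi)=(1-w\xi+w^2)^{-1}$ yields

$$\frac x{x^2+\zeta^2}=4\sum_{j\text{ odd}}(-1)^{\lfloor j/2\rfloor}\beta^{j+1}U_j,\qquad \frac\zeta{x^2+\zeta^2}=4\sum_{j\text{ even}}(-1)^{\lfloor j/2\rfloor}\beta^{j+1}U_j.$$

The terms with $\zeta'$ have the same signs and a ratio $\beta'\le\beta$. Each coefficient of $\varphi$ is therefore between one and two times the contribution of $\zeta$ alone. For that contribution, the indices $j\ge N$ carry exactly the fraction $\beta^{2N}$ of the squared norm. □

### 5.3. Matrix–Vector Complexity

**Theorem 3.** *In the model of Section 5.2, suppose that a randomized algorithm succeeds with probability at least $\frac12$ on every instance of every dimension. If it uses at most $q$ products with $A_l$ or $A_l^T$, then*

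$$q\ge\frac{T_l}{16}\log\frac1{2\varepsilon}-1.$$

*This holds even if all other factors are given explicitly.*

*Proof.* Put $s=1/\kappa_l$, $\alpha=\min(\kappa_{<l},\kappa_{>l})$ and $X=Y/4$. Take

$$A_l=\begin{pmatrix}X&sI\\sI&-X\end{pmatrix},\qquad c=\binom{e_1}0 .$$

Then $A_l^2=\operatorname{diag}(X^2+s^2I,\ X^2+s^2I)$. So $A_l$ is admissible whenever $\|Y\|\le3$, an event whose probability tends to one.

Every diagonal matrix with entries in $[1/\kappa_{<l},1]$ is a product of admissible diagonal factors $A_1,\dots,A_{l-1}$. The same holds on the right of $A_l$. Choose both products to be multiples of $\operatorname{diag}(I,I/\alpha)$. For any $\vartheta$ between $\vartheta_{\min}=\alpha^2/(\kappa_{<l}\kappa_{>l})$ and 1, we can thereby arrange that

$$V=\vartheta\begin{pmatrix}X&tI\\tI&-\delta X\end{pmatrix},\qquad t=\frac s\alpha=\frac1{\min(\kappa_{\le l},\kappa_{\ge l})},\qquad \delta=\frac1{\alpha^2}.$$

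The solution is $y_{\rm opt}=\vartheta^{-1}(\varphi_1(Y)e_1,\ \varphi_2(Y)e_1)$, where $\varphi$ is as in Lemma 5 with $\tau_0=\tau/\vartheta$.

Equation (9) implies $\zeta\le\tau_0+\min(t^2/\tau_0,\ s)$. Choose $\vartheta$ so that $\tau_0\in[\tau,\tau/\vartheta_{\min}]$ is as close as possible to $t$. There are three cases.

- If $t\le\tau$, then $\tau_0=\tau$ and $\zeta\le2\tau$.
- If $\tau<t\le\tau/\vartheta_{\min}$, then $\tau_0=t$ and $\zeta\le2t$.
- If $t>\tau/\vartheta_{\min}$, then $\tau_0=\tau/\vartheta_{\min}<t\le s$ and $t^2/\tau_0=1/(\kappa_l\tau\kappa)$, read as $\infty$ when $\tau=0$. Hence $\zeta\le2\min(t^2/\tau_0,s)\le4/(\kappa_lR)$.

In every case, $\zeta\le4/T_l$.

A product with the symmetric matrix $A_l$ can be simulated by two products with $Y$. Apply Lemma 4 with $p=2q$ to each half of the output. Then apply Lemma 5 with $N=2q+2$, and use (7) to evaluate $\|y_{\rm opt}\|$. This gives

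$$\frac{\|\hat y-y_{\rm opt}\|}{\|y_{\rm opt}\|}\ge\tfrac12e^{-16(q+1)/T_l}-o(1).$$

If the constant on the right exceeded $\varepsilon$, the success probability on this random instance would tend to zero. Some admissible instance would then violate the hypothesis. □

**Theorem 4.** *In the model of Section 5.2, a deterministic algorithm succeeds on every instance with $O_L\big(T\log^2(T/\varepsilon)\big)$ products in total.*

*Proof.* If $T=1/\tau$, the spectrum of $(V^TV+\lambda I)/\lambda$ lies in $[1,2T^2]$, and Lemma 3(a) suffices. Otherwise $T<1/\tau$, and

$$T=\max_l\min\{\kappa_{\le l},\kappa_{\ge l},\kappa_lR\}.$$

In particular, $T\ge\kappa_l$ for all $l$, so $\kappa\le T^L$.

*Dividing the product.* Let $a\ge0$ be the largest index with $\kappa_{\le a}\le T$. Let $b\in\{a+1,\dots,L+1\}$ be the smallest index with $\kappa_{\ge b}\le T$. Every $l$ with $a<l<b$ then satisfies $\kappa_l\le T/R$. If there is no such $l$, then $\kappa\le T^2$ and $R\le1+T$. In both cases, $R\le2T$.

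With $\tilde A_l=\kappa_lA_l$, put

$$W=\tilde A_1\cdots\tilde A_a,\qquad C=(\tilde A_{a+1}\cdots\tilde A_{b-1})^{-1},\qquad H=\tilde A_b\cdots\tilde A_L.$$

The singular values of $W$ and $H$ lie in $[1,T]$, and $\|C\|\le1$. Moreover $y_{\rm opt}=\kappa y'$, where $y'$ is the ridge solution for $V'=\kappa V=WC^{-1}H$ with penalty $\rho^2$ and $\rho=\tau\kappa$.

The singular values of $V'$ lie in $[1,\kappa]$. Replacing $\rho$ by $\max(\rho,\varepsilon)$ therefore changes $y'$ by relative error at most $\varepsilon^2\le\varepsilon/2$, and does not increase its norm. We may thus assume $\varepsilon\le\rho\le\min(R,\kappa)$ and aim for relative error $\varepsilon/2$.

*An augmented system with condition number $O(R)$.* Take $p$ from Lemma 3(b) with $\xi=1+T^2/R^2$. Set

$$P=p(I+W^TW/R^2),\qquad Q=p(I+HH^T/R^2).$$

These matrices are positive definite with norm at most $\frac32$. The singular values of $WP$ and $QH$ lie in $[\frac13,\frac32R]$. Consider

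$$\mathcal K\begin{pmatrix}r\\x\\z\\ \tilde y\end{pmatrix}=\begin{pmatrix}c\\0\\0\\0\end{pmatrix},\qquad \mathcal K=\begin{pmatrix}I&WP&0&0\\-PW^T&0&\rho PC^TQ&0\\0&-\rho QCP&0&QH\\0&0&-H^TQ&I\end{pmatrix}.$$

Elimination gives $V'\tilde y=\rho(c-r)$ and $V'^Tr=\rho\tilde y$, so $\tilde y=\rho y'$. Also $\|\mathcal K\|=O(R)$.

To bound the inverse, suppose $\mathcal Ku=f$ with $u=(r,x,z,\tilde y)$. The off-diagonal part of $\mathcal K$ is skew-symmetric, so

$$\|r\|^2+\|\tilde y\|^2\le\|f\|\|u\|.$$

The first and last block rows give $\|x\|\le3(\|r\|+\|f\|)$ and $\|z\|\le3(\|\tilde y\|+\|f\|)$. Hence $\|u\|^2=O(\|f\|\|u\|+\|f\|^2)$, and $\|\mathcal K^{-1}\|=O(1)$.

*Cost and accuracy.* Let $\eta=c_L\varepsilon^2/\kappa^3$, where $c_L>0$ is small and depends only on $L$. In $C$, replace each $\tilde A_l^{-1}$ by $q(\tilde A_l^T\tilde A_l)\tilde A_l^T$, with $q$ from Lemma 3(a) for $\xi=\kappa_l^2$. This perturbs $\mathcal K$ by $O_L(R\eta)$, so its inverse still has norm $O(1)$. Since $\kappa_l\le T/R$ for these factors, one product with the perturbed matrix or its transpose costs $O_L((T/R)\log(T/\varepsilon))$ products with the $A_l$.

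Lemma 3(a), applied to the normal equations, solves the perturbed system to relative error $\eta$ with $O(R\log(1/\eta))$ such products. The total error in $\tilde y$ is $O_L(R\eta)\|c\|$, where $R\le2\kappa$. On the other hand,

$$\|\rho y'\|\ge\frac{\rho\|c\|}{\kappa+\rho^2}\ge\frac{\varepsilon\|c\|}{2\kappa^2}.$$

The relative error is therefore at most $\varepsilon/2$ for small $c_L$. Multiplying the two counts proves the theorem. □

For the worst penalty, Algorithm 2 closes the logarithmic gap at high accuracy.

**Corollary 1.** *Let $K=\min_a\max(\kappa_{\le a},\kappa_{>a})$. Then $\max_\lambda T(\lambda)=K$, and the maximum is attained at $\lambda=K^{-2}$. For fixed $L$, and for $\varepsilon$ at most $1/K$ and below an absolute constant, the worst-case complexity over $\lambda\in[0,1]$ is $\Theta(K\log(1/\varepsilon))$. It is attained by Algorithm 2 after one cut of the product.*

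*Proof.* Put $K'=\max_l\min(\kappa_{\le l},\kappa_{\ge l})$. Every $l$ lies on one side of any cut, so $K'\le K$. If $a$ is the largest index with $\kappa_{\le a}\le K'$, then $\kappa_{>a}\le K'$. Hence $K=K'\ge T(\lambda)$ for all $\lambda$.

At $\tau=1/K$, an index $l$ attaining $K'$ satisfies $\kappa_lR\ge\kappa_{\le l}\kappa_{\ge l}/K\ge K$. So $T_l=K$, and Theorem 3 gives the lower bound.

For the upper bound, run Algorithm 2 on $W=A_1\cdots A_a$ and $H=A_{a+1}\cdots A_L$. Use a single block, $\mu=\kappa_{\le a}^{-2}$, $\nu=\kappa_{>a}^{-2}$ and $s_B=K$. The iteration is deterministic, and the prefactor in Theorem 2 is at most $8K^6$. Thus $O(LK\log(K/\varepsilon))$ products suffice. □

## 6. Illustration

If every $\kappa_l$ equals $\chi$, then (2) becomes

$$T(\lambda)=\min\big\{\lambda^{-1/2},\ \chi^{\lceil L/2\rceil},\ \chi(1+\sqrt\lambda\,\chi^L)\big\}.$$

For $L\le2$, this never exceeds $T(0)=\chi$. Table 1 shows the first case in which it does. The entries are evaluations of the formulas, not experimental results.

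**Table 1.** Orders of complexity for three factors, omitting constants and logarithms.

| $\lambda$ | $0$ | $\chi^{-6}$ | $\chi^{-5}$ | $\chi^{-4}$ | $\chi^{-2}$ | $1$ |
|---|---|---|---|---|---|---|
| Conjugate-gradient bound for the product | $\chi^3$ | $\chi^3$ | $\chi^{5/2}$ | $\chi^2$ | $\chi$ | $1$ |
| Optimal complexity | $\chi$ | $\chi$ | $\chi^{3/2}$ | $\chi^2$ | $\chi$ | $1$ |

As $\lambda$ rises from 0 to $\chi^{-4}$, the worst-case condition number of the normal equations falls from $\chi^6$ to order $\chi^4$. Over the same range, the cost of the best algorithm rises from order $\chi$ to order $\chi^2$.

## 7. Conclusions

With two full-rank factors, the divide-and-iterate saving survives any ridge penalty, provided that matching coordinates of the two subsystems are updated together. With three or more square factors, it does not survive in general, and (2) gives the worst-case cost up to logarithmic factors.

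Three points remain open. For a prescribed $\lambda$, Theorems 3 and 4 differ by logarithmic factors. The lower bound gives no explicit dimension for its hard instances. Finally, the behavior of the algorithms in finite precision has not been analyzed.
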